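# Iterative Multiplicative Filters and Motion by Squared Mean Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the geometric evolution performed by the iterative multiplicative labeling filter of Bergmann, Fitschen, Persch and Steidl. We consider Lipschitz data on periodic grids, where the window size $h$ tends to zero and the pixel size is $o(h^2)$. On the scale of $h^{-3}$ iterations, label boundaries move with normal velocity proportional to $-H|H|$, where $H$ is the mean curvature for a surface tension given by the window. For any number of labels without initial triple points, convergence holds for all times, through singularities, outside the zero level sets of the limit flow. With triple points we obtain inner bounds for all label regions. The lower bound $\varepsilon$ on the assignments enters only through a Gaussian presmoothing governed by $\lim h^2\log\log(1/\varepsilon)$, which we assume finite. For two labels and the variant with a data factor, $\lambda=\lim h\log(1/\varepsilon)$ becomes the weight of the perimeter in the minimal partition problem. For round windows, smooth data with nondegenerate ties and small $\lambda>0$, the long-run labelings of this variant converge to the global minimizer.

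## 1 Introduction

In supervised labeling, each pixel of an image receives one of $K$ given labels. Variational methods such as [11] balance a data term against the length of the label boundaries, so the geometric meaning of their output is clear. Iterative filters are simpler to run, but it is less clear what they compute.

Åström, Petra, Schmitzer and Schnörr [4] proposed to label images by a flow of probability vectors. Bergmann, Fitschen, Persch and Steidl [8] rewrote the numerical scheme of [4] as a multiplicative filter and simplified it by dropping a data factor. They proved that both versions generically tend to a constant labeling if the probabilities are not kept above some $\varepsilon>0$. With this bound, their experiments resembled those of [11]. They left open the analysis for $\varepsilon>0$, the role of $\varepsilon$, and the connection with variational problems. Later work treated other dynamics. Zern, Zeilmann and Schnörr [24] proved convergence of the continuous-time flow and of a different discretization on a fixed graph. Savarino and Schnörr [23] introduced a continuous-domain model.

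In this paper we analyze the filter with $\varepsilon>0$ for small windows that contain many pixels. We find that label boundaries move with the outer normal velocity
$$
V=\mu(\nu)\,(g-H_\sigma)\,|g-H_\sigma| . \tag{1}
$$
The mobility $\mu$ and the anisotropic mean curvature $H_\sigma$ are explicit in terms of the window. The force $g$ vanishes for the algorithm of [8]. The exact assumptions, including those on triple points, are given in Theorem 4.5. With the data factor and two labels, (1) is a descent flow for the minimal partition problem. Theorem 5.1 and Corollary 5.2 give conditions under which the filter finds the global minimizer.

One might have expected a law that is linear in the curvature, on the scale of $h^{-2}$ iterations. This is the behavior of threshold dynamics [5, 17, 20] and of nonlocal phase field equations with smooth standing waves [22]. For two labels, the filter is the saturated linear iteration of [2] in logarithmic coordinates, and its standing wave is a jump. Discontinuous waves of nonlocal equations were studied in [7], sharp interfaces for nonlocal obstacle models in [9], and power laws for the speed of one-dimensional fronts in [3]. In our case a moving boundary creates a transition layer whose width is proportional to the driving force. This makes the law quadratic. De Gennaro [15] recently derived powers of the mean curvature from a different mechanism, a fractional time derivative.

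We pass to the limit by the barrier method of Barles and Souganidis [6], using set-theoretic solutions in the spirit of Ilmanen [19]. For $g=0$, the level set theory of (1) is contained in the work of Ishii and Souganidis [21]. The results in [14, 18] do not cover a space-dependent force inside a superlinear function, so we prove the comparison principle that we need.

Section 2 reduces the algorithm to a scalar inequality. Section 3 treats the limit flow, and Section 4 contains the convergence analysis. Section 5 concerns minimal partitions, and Section 6 lists what remains open.

## 2 Multiplicative Filtering on Fine Grids

### 2.1 Basic Algorithm

Let $d,K\ge2$, let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $\mathcal G=\delta\mathbb Z^d/\mathbb Z^d$ with $1/\delta\in\mathbb N$. The data are Lipschitz functions $D_1,\dots,D_K$ on $\mathbb T$, the distances of the image features to the $K$ prior features. A window $J$ and a size $h>0$ define the symmetric stochastic operator
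$$
(Pu)(x)=\sum_{z\in(\delta/h)\mathbb Z^d}\rho_z\,u(x+hz),\qquad \rho_z=\frac{J(z)}{\sum_{z'\in(\delta/h)\mathbb Z^d}J(z')} .
$$
Let $\Delta_{K,\varepsilon}$ be the set of probability vectors with all entries at least $\varepsilon$. By [8, Lemma 2.9], the Kullback–Leibler projection of $y\in\mathbb R^K_{>0}$ onto this set is
$$
\Pi(y)_k=\max\{\varepsilon,\tau y_k\},
$$
where $\tau>0$ makes the entries sum to one.

Let $A(x)$ be the probability vector proportional to $(\exp(-PD_k(x)))_k$. With componentwise operations, the algorithm is
$$
W^{(0)}=A,\qquad W^{(r+1)}=\Pi\Big(A^\gamma\circ W^{(r)}\circ\exp\big(P\log W^{(r)}\big)\Big)\quad\text{on }\mathcal G. \tag{2}
$$
For $\gamma=0$ this is Algorithm 1 of [8]. For $\gamma=1$ it is the scheme of [4] in the form derived in [8, Section 3], with the same projection.

We say that a pixel $x$ *carries label $k$* at step $r$ if $W^{(r)}(x)$ is exactly the $k$-th vertex of $\Delta_{K,\varepsilon}$, that is, if all its other entries equal $\varepsilon$. Set
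$$
L=\log\frac{1-(K-1)\varepsilon}{\varepsilon}.
$$
Throughout, $h\to0$ along a sequence, $\delta$ and $\varepsilon$ may depend on $h$, and we assume:

- **(A1)** $J=j\,1_Q$ and $\int J=1$. Here $Q=-Q$ is a compact convex neighborhood of $0$, and $j\ge0$ is even and Lipschitz with $j(0)>0$.
- **(A2)** $\delta=o(h^2)$.
- **(A3)** $0<\varepsilon\le\varepsilon_0<1/K$, and the limits $\theta=\lim h^2\log_2L$ and $\beta=\lim\gamma/(hL)$ exist and are finite.

Assumption (A1) includes uniform square windows and truncated Gaussians. For the algorithm of [8] with fixed $\varepsilon$, (A3) holds with $\theta=\beta=0$.

Let $\Sigma=\int J(z)zz^{\mathrm T}dz$. Let $D_k^\theta$ be the convolution of $D_k$ with the centered Gaussian of covariance $\theta\Sigma/2$, so that $D_k^0=D_k$. We put
$$
\psi_k=\min_{l\ne k}D_l-D_k,\qquad \psi_k^\theta=\min_{l\ne k}D_l^\theta-D_k^\theta .
$$

### 2.2 Reduction to a Scalar Iteration

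Let $\operatorname{clip}(s)=\max\{-1,\min\{1,s\}\}$. For a function $g_h$, define the order-preserving map
$$
T_hu=\operatorname{clip}(u+Pu+hg_h).
$$
Fix a label $k$ and consider its *margin*
$$
m_k(y)=\frac1L\min_{l\ne k}\log\frac{y_k}{y_l},\qquad u^r=m_k(W^{(r)}).
$$

**Lemma 2.1.** *For $r\ge1$ we have $|u^r|\le1$, and $u^r(x)=1$ if and only if $x$ carries label $k$. For $r\ge0$,*
$$
u^{r+1}\ge T_hu^r,\qquad\text{where } g_h=\frac{\gamma}{hL}P\psi_k\to\beta\psi_k\ \text{ uniformly}. \tag{3}
$$

*Proof.* The first statement holds because the entries of a vector in $\Delta_{K,\varepsilon}$ lie in $[\varepsilon,\varepsilon e^L]$.

If $\Pi(y)$ is not the $k$-th vertex, its largest entry with index $l\ne k$ equals $\tau y_l$, while $\Pi(y)_k\ge\tau y_k$. Then $m_k(\Pi(y))\ge m_k(y)$. Hence $m_k(\Pi(y))\ge\operatorname{clip}(m_k(y))$ in all cases. Since the minimum is superadditive, the argument of $\Pi$ in (2) has margin at least $u^r+Pu^r+\gamma P\psi_k/L$. ∎

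The next lemma describes the initial phase of the algorithm.

**Lemma 2.2.** *There are integers $r_h\ge1$ with $h^3r_h\to0$ such that, for each compact $C\subset\{\psi_k^\theta>0\}$, we have $u^{r_h}=1$ on $C\cap\mathcal G$ for small $h$.*

*Proof.* As long as $\Pi$ acts as a mere normalization,
$$
\log\frac{W^{(r)}_k}{W^{(r)}_l}=S_r(D_l-D_k),\qquad S_r=(I+P)^rP+\gamma\sum_{i<r}(I+P)^iP .
$$
The operator $S_r/N_r$ is stochastic for $N_r=2^r+\gamma(2^r-1)$.

Let $M>0$ bound all $|D_l-D_{l'}|$. Let $n$ be the largest $r$ with $MN_r\le\log\frac1{K\varepsilon}$, or $n=0$ if there is none. For $1\le r\le n$ the normalized entries are at least $e^{-MN_r}/K\ge\varepsilon$, so the formula holds up to $r=n$. By (A3), $\log\frac1{K\varepsilon}$ is comparable to $L$, and $L$ is bounded away from zero. Thus $N_n\ge c_1L$ with $c_1>0$, and $n=\log_2L+O(1)$.

For $\xi\in\mathbb Z^d$, the operator $P$ multiplies $e^{2\pi\mathrm i\,\xi\cdot x}$ by $1-2\pi^2h^2\xi^{\mathrm T}\Sigma\xi+o(h^2)$. The operator $S_n/N_n$ is a convex combination of the operators $(\frac{I+P}2)^iP$, $i\le n$, with weights at most $2^{i-n}$. Its multiplier therefore tends to $\exp(-\pi^2\theta\,\xi^{\mathrm T}\Sigma\xi)$. Approximating by trigonometric polynomials, we get $S_nD_l/N_n\to D_l^\theta$ uniformly.

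Hence $u^n\ge c_2$ on a fixed neighborhood of $C$, for some $c_2\in(0,1]$. By (3), for small $h$, one step improves a lower bound $c\in[c_2,1]$ to $\min\{1,3c/2\}$, while the neighborhood shrinks by $O(h)$. So $r_h=n+\lceil h^{-1/2}\rceil$ has the required property. ∎

### 2.3 Expansion of the Filter

For a unit vector $\nu$, set
$$
a(\nu)=\int_{\nu^\perp}J\,d\mathcal H^{d-1},\qquad B(\nu)=\int_{\nu^\perp}J(y)\,yy^{\mathrm T}d\mathcal H^{d-1}(y),\qquad \mu(\nu)=\frac9{32\,a(\nu)} .
$$
These functions are even, and $a>0$. They are continuous by dominated convergence, because $\partial Q\cap\nu^\perp$ is a null set in $\nu^\perp$. We write $\hat p=p/|p|$.

A *profile* is a nondecreasing Lipschitz function $U$ that equals $\pm1$ near $\pm\infty$ and satisfies $\int sU'(s)\,ds=0$. The next lemma is a grid version of the expansion used for threshold dynamics in [20].

**Lemma 2.3.** *Let $U$ be a profile. Let $\varphi(x)=h^2s$, $\nabla\varphi(x)=p\ne0$ and $\nabla^2\varphi(x)=X$. Then*
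$$
P\big[U(\varphi/h^2)\big](x)=\frac h{|p|}\Big(2a(\hat p)s+\operatorname{tr}\big(B(\hat p)X\big)\Big)+o(h).
$$
*The error is uniform if $s$, $1/|p|$ and the $C^3$ norm of $\varphi$ on a ball of fixed radius around $x$ stay bounded.*

*Proof.* We have $U(t)=\frac12\int\operatorname{sgn}(t-s')U'(s')\,ds'$, and $U'/2$ is a compactly supported probability density with mean zero. So it suffices to prove the formula with $\operatorname{sgn}$ in place of $U$.

Let $\nu=\hat p$ and $q(y)=(s+\frac12y^{\mathrm T}Xy)/|p|$, and write $z=y+t\nu$ with $y\perp\nu$. By Taylor's formula, in a fixed ball containing $Q$, the sign of $\varphi(x+hz)$ is that of $t-t_h(y)$. Here $t_h=-hq+O(h^2)$ has Lipschitz constant $O(h)$.

The lattice cubes of side $\eta=\delta/h$ that meet this graph or $\partial Q$ have total volume $O(\eta)$. On the other cubes, $J(z)\operatorname{sgn}\varphi(x+hz)$ oscillates by $O(\eta)$. The same estimate applies to the normalizing sum of the weights. Since $\int J\operatorname{sgn}(\nu\cdot z)\,dz=0$, we obtain
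$$
P[\operatorname{sgn}\varphi](x)=2\int_{\nu^\perp}\int_{t_h(y)}^0J(y+t\nu)\,dt\,dy+O(\eta).
$$
In this integral $J(y+t\nu)=J(y)+O(h)$, unless $y\in(1+Ch)Q\setminus(1-Ch)Q$. The exceptional $y$ have measure $O(h)$ in $\nu^\perp$. The right-hand side thus equals $2h\int_{\nu^\perp}Jq+O(h^2+\eta)$, and $\eta=o(h)$ by (A2). ∎

The surface tension of the window is the norm
$$
\sigma(p)=\frac12\int J(z)\,|z\cdot p|\,dz .
$$
Differentiating $\nabla\sigma(p)=\frac12\int J(z)\,z\operatorname{sgn}(z\cdot p)\,dz$ as in the last proof gives $\nabla^2\sigma(p)=B(\hat p)/|p|$. The anisotropic mean curvature of the set $\{\varphi>0\}$ is therefore
$$
H_\sigma=-\operatorname{div}\nabla\sigma(\nabla\varphi)=-\operatorname{tr}\big(B(\hat p)X\big)/|p| .
$$

**Remark 2.4.** The following formal computation explains (1). Insert $u^r=U(\varphi(x,h^3r)/h^2)$ with $|\nabla\varphi|=1$ and $\varphi_t=V$ into $u^{r+1}=T_hu^r$. With $f=g-H_\sigma$, Lemma 2.3 gives $VU'=2as+f$ wherever $|U|<1$.

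For $f>0$, the profile is thus a parabolic arc that starts at $s=-f/(2a)$ and has width $\omega=\sqrt{2V/a}$. The condition $\int sU'=0$ forces $\omega=3f/(4a)$. Hence $V=9f^2/(32a)$.

## 3 The Limit Flow

Let $g$ be Lipschitz on $\mathbb T$, let $\Phi(f)=f|f|$, and define for $p\ne0$
$$
G_g(x,p,X)=|p|\,\mu(\hat p)\,\Phi\Big(g(x)+\operatorname{tr}\big(B(\hat p)X\big)/|p|\Big).
$$
The level set equation of (1) is $v_t=G_g(x,\nabla v,\nabla^2v)$. We denote the time slices of a set $C\subset\mathbb T\times[0,\infty)$ by $C_t$.

**Definition 3.1.** A relatively open set $\Omega\subset\mathbb T\times[0,\infty)$ with complement $C$ is a *$g$-superflow* if the following holds at every $(x,t)\in C$ with $t>0$.

- **(S1)** If $\varphi$ is smooth, $\varphi|_C$ has a local maximum at $(x,t)$ and $\nabla\varphi(x,t)\ne0$, then $\varphi_t\ge G_g(x,\nabla\varphi,\nabla^2\varphi)$ at $(x,t)$.
- **(S2)** $\operatorname{dist}(x,C_s)\to0$ as $s\uparrow t$.

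A continuous function $v$ is a *level set solution* with force $g$ if, for all $c\in\mathbb R$, the set $\{v>c\}$ is a $g$-superflow and $\{v<c\}$ is a $(-g)$-superflow.

For a smoothly evolving set, (S1) says that the velocity is at least the one in (1). Condition (S2) excludes the sudden appearance of holes.

**Theorem 3.2.** *Let $C$ and $C'$ be the complements of a $g$-superflow and of a $(-g)$-superflow. If $C_0\cap C'_0=\emptyset$, then $C\cap C'=\emptyset$.*

*Proof.* Let $\ell$ be the Lipschitz constant of $g$, and set
$$
M=\ell+2\max\operatorname{tr}B,\qquad \Lambda=2\ell\,(\|g\|_\infty+M)\max\mu .
$$
Suppose that $C$ and $C'$ first meet at time $T>0$. Choose $0<\Delta_0<\min\{\frac12,\operatorname{dist}(C_0,C_0')\}$. By (S2), there are $t_1<t_2<T$ and $\alpha>0$ with
$$
e^{\Lambda t_1}\operatorname{dist}(C_{t_1},C'_{t_1})+\frac\alpha{t_2-t_1}<\Delta_0 .
$$
Minimize
$$
\Theta=e^{\Lambda t}|x-y|+\frac{\alpha}{t_2-t}+n(t-s)^2
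$$
over $(x,t)\in C$ and $(y,s)\in C'$ with $t<t_2$ and $s\le t_2$. The minimum is less than $\Delta_0$, and at minimizers $t-s\to0$ as $n\to\infty$. The sets $C$ and $C'$ are disjoint up to time $t_2$. So, by compactness, for large $n$ a minimizer satisfies $t,s\in(0,t_2)$ and $0<\Delta:=|x-y|<\frac12$. Put $\nu=(x-y)/\Delta$ and $q=e^{\Lambda t}$.

We apply the theorem of sums [13, Theorem 3.2] to the zero functions on the locally compact sets $C$ and $C'$ near these points. For each $\eta>0$ it gives matrices $\mathbf X,\mathbf Y$ with two properties. The pairs $(\nabla_{x,t}\Theta,\mathbf X)$ and $(\nabla_{y,s}\Theta,\mathbf Y)$ lie in the closures of the superjets relative to $C$ and $C'$. Moreover,
$$
\operatorname{diag}(\mathbf X,\mathbf Y)\le\nabla^2\Theta+\eta(\nabla^2\Theta)^2 .
$$
Denote the spatial blocks of $\mathbf X,\mathbf Y$ by $qX,qY$. For $\xi,\zeta\perp\nu$, the matrix $\nabla^2\Theta$ maps $(\xi,0,\zeta,0)$ to $\frac q\Delta(\xi-\zeta,0,\zeta-\xi,0)$. With $\eta=\Delta/(2q)$ we get
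$$
\xi^{\mathrm T}X\xi+\zeta^{\mathrm T}Y\zeta\le2|\xi-\zeta|^2/\Delta .
$$
Write $B(\nu)=\sum_ib_ib_i^{\mathrm T}$ with $b_i\perp\nu$. Set $H=\operatorname{tr}(B(\nu)X)$ and $H'=-\operatorname{tr}(B(\nu)Y)$. Taking $\xi=cb_i$, $\zeta=b_i$ and summing gives
$$
c^2H-H'\le2\operatorname{tr}B(\nu)\,(c-1)^2/\Delta\qquad\text{for all }c\in\mathbb R. \tag{4}
$$
The negative of a superjet of the zero function on $C$ gives a test function for (S1), after an arbitrarily small quadratic correction. The same holds for $C'$, and the inequalities pass to the closures by continuity of $G_{\pm g}$. We add them and use $\Theta_t+\Theta_s>\Lambda q\Delta$:
$$
-\Lambda\Delta>\mu(\nu)\big[\Phi(g(x)-H)-\Phi(g(y)-H')\big]. \tag{5}
$$

By (4) with $c=1$, we have $H\le H'$. If $H'-H\ge\ell\Delta$, the bracket is nonnegative, which contradicts (5).

Otherwise, (4) with $c=1\pm\Delta$ gives $(\pm2+\Delta)H\le M$, so $|H|\le M$. The bracket is then at least
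$$
\Phi(g(x)-H)-\Phi(g(y)-H)\ge-2(\|g\|_\infty+M)\,\ell\Delta .
$$
This again contradicts (5). ∎

## 4 Convergence Analysis

In Subsections 4.1 and 4.2, $g$ is any Lipschitz function and $g_h\to g$ uniformly. A *supersolution* is a sequence $u_h^r\colon\mathcal G\to[-1,1]$, $r\ge0$, with $u_h^{r+1}\ge T_hu_h^r$. We regard it as a function of the points $(x,h^3r)$. Statements such as "$u_h=1$ on a set" refer to the points of this form in the set.

### 4.1 Barriers

**Lemma 4.1.** *Let $\varphi$ be smooth near $z_0=(x_0,t_0)$, with $\nabla\varphi\ne0$ and $\varphi_t<G_g(x_0,\nabla\varphi,\nabla^2\varphi)$ at $z_0$. Then there are a profile $U$ and a neighborhood $N$ of $z_0$ such that, for small $h$ and all $c\in\mathbb R$, the functions*
$$
b^r(x)=U\Big(\frac{\varphi(x,h^3r)+c}{h^2}\Big)
$$
*satisfy $b^{r+1}(x)\le T_hb^r(x)$ whenever $(x,h^3r)\in N$.*

*Proof.* By homogeneity we may assume that $\nu=\nabla\varphi(z_0)$ is a unit vector. Let $a=a(\nu)$ and $f_0=g(x_0)+\operatorname{tr}(B(\nu)\nabla^2\varphi(z_0))$. Choose $f<f_0$, $f\ne0$, with $V:=\mu(\nu)\Phi(f)>\varphi_t(z_0)$. Put $s_0=-f/(2a)$ and $\omega=3|f|/(4a)$, so that $|V|=a\omega^2/2$. Define
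$$
U(s)=\begin{cases}\min\{1,\,-1+2(s-s_0)_+^2/\omega^2\},&f>0,\\[2pt] \max\{-1,\,1-2(s_0-s)_+^2/\omega^2\},&f<0.\end{cases}
$$
The mean of $U'/2$ is $s_0+\frac23\omega\operatorname{sgn}f=0$, so $U$ is a profile. Where $|U|<1$, we have $VU'(s)=2as+f$.

We claim that
$$
U(s+hV)\le U(s)+h(2as+f)+2a|V|h^2\qquad\text{if }U(s+hV)>-1. \tag{6}
$$
Let $s'$ lie between $s$ and $s+hV$. If $f>0$, then $s+hV>s_0$, and
$$VU'(s')\le(2as'+f)_+\le2a(s+hV)+f .$$
If $f<0$, then $s_0-\omega<s'\le s$, and
$$VU'(s')=\min\{0,2as'+f\}\le2as+f .$$
Integration gives (6).

Let $S=|s_0|+\omega+1$. Choose $N$ so small that, on a neighborhood of $\overline N$, we have $\nabla\varphi\ne0$, $\varphi_t\le V$ and
$$
\frac{2a(\hat p)s+\operatorname{tr}(B(\hat p)X)}{|p|}+g(x)\ge2as+\frac{f+f_0}2\qquad\text{for }|s|\le S,
$$
where $p=\nabla\varphi$ and $X=\nabla^2\varphi$.

Given $(x,h^3r)\in N$, let $s=\min\{S,(\varphi(x,h^3r)+c)/h^2\}$. For small $h$ we have $b^r(x)=U(s)$ and $b^{r+1}(x)\le U(s+hV)$. If $U(s+hV)=-1$, there is nothing to prove. Otherwise $|s|\le S$. Lowering $c$ if necessary, which decreases $Pb^r$, we obtain from Lemma 2.3
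$$
Pb^r(x)+hg_h(x)\ge h\Big(2as+\frac{f+f_0}2\Big)-o(h).
$$
Since $f_0>f$, inequality (6) gives $b^{r+1}\le b^r+Pb^r+hg_h$ at $x$ for small $h$. Now apply $\operatorname{clip}$ to both sides. ∎

**Lemma 4.2.** *For $0<R<\frac18$ there is $\tau(R)>0$, depending only on $R$, $J$ and $\|g\|_\infty$, such that the following holds for small $h$. If a supersolution satisfies $u_h^{r_0}=1$ on $\overline B_{2R}(x_0)$, then $u_h^r=1$ on $B_{R/2}(x_0)$ for $0\le h^3(r-r_0)\le\tau(R)$.*

*Proof.* We may take $r_0=0$. With constants $\omega,\Lambda>0$ chosen below, let $\tau(R)=R^2/(2\Lambda)$ and
$$
s=\frac{R^2-|x-x_0|^2-\Lambda h^3r}{h^2},\qquad b^r(x)=\operatorname{clip}(s/\omega).
$$
For small $h$ we have $b^0\le u_h^0$, and $b^r=1$ on $B_{2R/3}(x_0)$ for $h^3r\le\tau(R)$. So it suffices to show $b^{r+1}(x)\le T_hb^r(x)$ for these $r$. This is clear if $|x-x_0|\le R/2$ or $b^{r+1}(x)=-1$.

In the remaining case, $R/2<|x-x_0|<2R$ and $s>-\omega$. Lemma 2.3 gives, for small $h$,
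$$
Pb^r(x)+hg_h(x)\ge h\big(c(x)\min\{s,\omega\}-c_3\big),\qquad c_1\le c(x)\le c_2,
$$
where $c_1,c_2,c_3>0$ depend only on $R$, $J$ and $\|g\|_\infty$. Choose $\omega=c_3/c_1$ and $\Lambda=\omega(c_2\omega+c_3)$.

If $s\ge\omega$, the right-hand side is nonnegative, and $T_hb^r(x)=1$. If $s<\omega$, it is at least $-h\Lambda/\omega=b^{r+1}(x)-b^r(x)$. ∎

### 4.2 Limit Sets

The *limit set* of a family of supersolutions consists of the points of $\mathbb T\times[0,\infty)$ that have a relative neighborhood on which $u_h=1$ for all small $h$. It is open, and each of its compact subsets has such a neighborhood.

**Proposition 4.3.** *Let $E\subset\mathbb T$ be open. Suppose that on each compact subset of $E$ we have $u_h^0=1$ for small $h$. Then the limit set $\Omega$ is a $g$-superflow with $\Omega_0\supset E$. Moreover, for $0<R<\frac18$,*
$$
\overline B_{2R}(x)\subset\Omega_t\quad\Longrightarrow\quad\{x\}\times[t,t+\tau(R))\subset\Omega. \tag{7}
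$$

*Proof.* Lemma 4.2 gives $\Omega_0\supset E$ and (7), and (7) implies (S2).

Suppose that (S1) fails for $\varphi$ at a point $z_0$ of the complement $C$. Subtracting $\varphi(z_0)+|z-z_0|^4$, we may assume that the maximum is strict and equals zero. Take $U$ and $N$ from Lemma 4.1. Choose a space-time ball $\overline B_{2R}(z_0)\subset N\cap\{t>0\}$ in which $\varphi<0$ on $C\setminus\{z_0\}$. Let $\mathcal S=\overline B_{2R}(z_0)\setminus B_R(z_0)$, and choose $c>0$ with $\varphi<-2c$ on $C\cap\mathcal S$. Let $b$ be the barrier for this $c$.

For small $h$, we have $u_h=1$ on the compact set $\mathcal S\cap\{\varphi\ge-2c\}\subset\Omega$, and $b=-1$ on the rest of $\mathcal S$. Thus $u_h\ge b$ on $\mathcal S$. The update at a point of $B_R(z_0)$ involves only points of $\overline B_{2R}(z_0)$ at the preceding step. Induction on $r$ therefore gives $u_h\ge b$ on $B_R(z_0)$.

For small $h$, however, $b=1$ on $\{\varphi>-c/2\}$. Hence $z_0\in\Omega$, a contradiction. ∎

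The scalar iteration also yields existence of the limit flow.

**Proposition 4.4.** *For every continuous $v_0$ there is a unique level set solution $v$ with force $g$ and $v(\cdot,0)=v_0$. The sets $\{v>c\}$ and $\{v<c\}$ satisfy (7). Every $g$-superflow $\Omega$ satisfies*
$$
\Omega_0\supset\{v_0>c\}\quad\Longrightarrow\quad\Omega\supset\{v>c\}. \tag{8}
$$

*Proof.* For any solution $v$, Theorem 3.2 applied to the complement of $\Omega$ and to $\{v\ge c'\}$, $c'>c$, gives (8). Uniqueness follows.

For existence, iterate $T_h$ with $g_h=g$, starting from $1$ on $\{v_0>c\}$ and $-1$ elsewhere. Let $\Omega_c^+$ and $\Omega_c^-$ be the limit sets of the iterates and of their negatives. By Proposition 4.3 they are disjoint superflows with forces $g$ and $-g$. The first decreases in $c$ and the second increases. Theorem 3.2 shows that $\Omega_c^+\cup\Omega_{c'}^-$ is the whole space for $c<c'$. Consequently
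$$
v(z):=\sup\{c:z\in\Omega_c^+\}=\inf\{c:z\in\Omega_c^-\}\in[\min v_0,\max v_0].
$$
The sets $\{v>c\}=\bigcup_{c'>c}\Omega_{c'}^+$ and $\{v<c\}=\bigcup_{c'<c}\Omega_{c'}^-$ are open, so $v$ is continuous. Proposition 4.3 gives $v(\cdot,0)=v_0$.

Property (7), and hence (S2), passes to increasing unions by compactness. So does (S1). Indeed, if closed sets $C^n$ decrease to $C$, then a strict local maximum point of $\varphi|_C$ is a limit of local maximum points of $\varphi|_{C^n}$. ∎

### 4.3 The Limit of the Algorithm

**Theorem 4.5.** *Assume (A1)–(A3). Let $v_k$ be the level set solution with force $\beta\psi_k$ and initial value $\psi_k^\theta$, and let $Z=\bigcup_k\{v_k=0\}$. Then the iteration (2) has the following properties.*

i) *Let $C\subset\{v_k>0\}\cap\{t>0\}$ be compact. For small $h$, the pixel $x$ carries label $k$ at step $r$ whenever $(x,h^3r)\in C$.*

ii) *Suppose that $K=2$, or that $\beta=0$ and $\min_kD_k^\theta(x)$ is nowhere attained by three labels. Then every point outside $Z$ lies in one of the sets $\{v_k>0\}$. Thus i) determines the labeling outside $Z$ for all $t>0$.*

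iii) *Suppose that $K=2$ or $\beta=0$. For almost every $c\in\mathbb R^K$, the set $Z$ for the data $D_k+c_k$ has measure zero.*

iv) *Suppose that $K=2$ or $\beta=0$; triple points are allowed. Let $\varphi$ be smooth with $\nabla\varphi\ne0$ on an open subset of $\{t>0\}$. Assume that, on each compact subset of $\{\varphi>0\}$ and of $\{\varphi<0\}$, the pixels carry labels $k$ and $l\ne k$, respectively, for small $h$. Then the boundary $\{\varphi=0\}$ of $\{\varphi>0\}$ moves by (1) with $g=\beta\psi_k$.*

*Proof.* i) By Lemmas 2.1 and 2.2, Proposition 4.3 applies to the shifted margins $(u^{r_h+r})_{r\ge0}$ with $E=\{\psi_k^\theta>0\}$. Their limit set $\Omega^k$ is a $\beta\psi_k$-superflow, and it contains $\{v_k>0\}$ by (8). Since $h^3r_h\to0$, the shift has no effect for $t>0$.

ii) If $K=2$, then $v_2=-v_1$ by uniqueness. In the other case, compactness shows that for small $c>0$ no three of the values $D_k^\theta(x)$ are within $c$ of the smallest one. The sets $Z^k=\{v_k=-c\}$ are then pairwise disjoint at $t=0$.

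The complement of $Z^k$ is the disjoint union of two $0$-superflows satisfying (7). It is itself a $0$-superflow, because the ball in (7) is connected, and so is the set $\{\varphi>\varphi(z_0)\}$ in a suitable neighborhood of a test point $z_0$ in (S1). By Theorem 3.2, the sets $Z^k$ are pairwise disjoint for all times.

Hence, near any point of its complement, $\Omega=\bigcup_k\{v_k>-c\}$ coincides with a single set $\{v_k>-c\}$. Conditions (S1) and (S2) are local, so $\Omega$ is a $0$-superflow, and $\Omega_0=\mathbb T$. The empty set is a superflow too, so Theorem 3.2 shows that $\Omega$ is the whole space. Letting $c\to0$ gives $\max_kv_k\ge0$.

iii) Let $v^c$ denote $v_k$ after the constant $c$ has been added to $D_k$ alone. For $c<c'$, the set $\{v^c>0\}$ is also a superflow for the force $\beta(\psi_k-c')\le\beta(\psi_k-c)$. At $t=0$ it equals $\{v^{c'}>c-c'\}$. By (8) it contains $\{v^{c'}\ge0\}$. The sets $\{v^c=0\}$ are therefore pairwise disjoint, and all but countably many are null. This settles the case $K=2$.

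For $\beta=0$, (8) shows that $v_k$ depends continuously on $(c_1,\dots,c_K)$ in the supremum norm. The claim then follows from Fubini's theorem.

iv) The disjoint open sets $\Omega^k$ and $\Omega^l$ contain $\{\varphi>0\}$ and $\{\varphi<0\}$. So the points of $\{\varphi=0\}$ belong to neither. Their forces are $g$ and $-g$. Applying (S1) to $\varphi$ and to $-\varphi$ gives $\varphi_t=G_g(x,\nabla\varphi,\nabla^2\varphi)$ on $\{\varphi=0\}$. ∎

**Remark 4.6.** For the algorithm of [8], the limit depends on $\varepsilon$ only through $\theta$. It is the same for fixed $\varepsilon$ as for all $\varepsilon\to0$ with $\log\log(1/\varepsilon)=o(h^{-2})$. As $\theta\to\infty$, each $D_k^\theta$ tends to its mean. If the smallest mean is unique, the limit labeling is therefore constant for large $\theta$. This connects the theorem with the result for $\varepsilon=0$ in [8, Corollary 2.6].

**Example 4.7.** Let $d=2$, $\gamma=0$ and $\varepsilon$ be fixed. For a Lipschitz gray-value image $f$ and distinct priors $f_k^*\in\mathbb R$, no three of the values $D_k=|f-f_k^*|$ coincide. So part ii) applies for every $K$. Let $\kappa$ denote the curvature of a label boundary.

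For uniform weights on the square $[-1,1]^2$ we have $a=\frac12\|\nu\|_\infty^{-1}$ and $\operatorname{tr}B=\frac16\|\nu\|_\infty^{-3}$. For uniform weights on the unit disc we have $a=2/\pi$ and $\operatorname{tr}B=2/(3\pi)$. The respective laws are
$$
V=-\frac{\kappa|\kappa|}{64\,\|\nu\|_\infty^5}\qquad\text{and}\qquad V=-\frac{\kappa|\kappa|}{16\pi}.
$$
With the round window, a disc of radius $R<\frac12$ inside another label disappears after $(\frac{16\pi}3+o(1))(R/h)^3$ iterations.

## 5 Relation to the Minimal Partition Problem

In this section $K=2$, $\gamma=1$ and $h\log(1/\varepsilon)\to\lambda\in(0,\infty)$. Then $\theta=0$, and the force is $g=\psi/\lambda$ with $\psi=D_2-D_1$. Consider
$$
\mathcal F(E)=\lambda\operatorname{Per}_\sigma(E)+\int_ED_1+\int_{\mathbb T\setminus E}D_2 ,\qquad \operatorname{Per}_\sigma(E)=\int_{\partial^*E}\sigma(\nu)\,d\mathcal H^{d-1}.
$$
Along smooth solutions of (1),
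$$
\frac d{dt}\mathcal F(E_t)=-\lambda\int_{\partial E_t}\mu(\nu)\,|g-H_\sigma|^3\,d\mathcal H^{d-1}.
$$
So the underflow bound $\varepsilon$ sets the regularization parameter. We now study the iteration as $r\to\infty$.

Let $w$ be the minimizer of the total variation denoising functional $\lambda\int\sigma(Dw)+\frac12\int(w-\psi)^2$. We use two standard facts, whose proofs apply unchanged on the torus; see [10, 12].

- For every $c$, the sets $\{w>c\}$ and $\{w\ge c\}$ are the smallest and the largest minimizer of $\mathcal F_c(E)=\mathcal F(E)+c|E|$, up to null sets.
- The map $\psi\mapsto w$ is order preserving. It commutes with translations and with the addition of constants, so $w$ is Lipschitz.

A descent flow may stop at a local minimizer. We exclude this by the following condition, which rules out staircasing near the level zero.

- **(NS)** There is $c_0>0$ such that $\psi w>0$ on $\{|w|\ge c_0\}$, and $w$ has no local extremum, strict or not, in $\{0<|w|\le c_0\}$.

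**Theorem 5.1.** *In the setting of this section, assume (A1), (A2) and (NS). For every $c>0$ there is $T$ such that, for small $h$ and all $r\ge Th^{-3}$, the pixels in $\{w\ge c\}$ carry label 1 and those in $\{w\le-c\}$ carry label 2.*

*Proof.* By symmetry we treat only label 1. Fix $c_1\in(0,c_0)$. For $c\in[c_1,c_0]$ let $E^c=\{w\ge c\}$. By (NS), $E^c$ is the closure of $E=\{w>c\}$.

*Step 1.* We claim that, if $\varphi|_{E^c}$ has a local maximum at $x_0$ with $p=\nabla\varphi(x_0)\ne0$, then
$$
\operatorname{tr}\big(B(\hat p)\nabla^2\varphi(x_0)\big)/|p|\le g(x_0)-c/\lambda. \tag{9}
$$
Suppose not. We may assume that the maximum is strict and equals zero. The field $\xi=\nabla\sigma(\nabla\varphi)$ satisfies $\operatorname{div}\xi>g-c/\lambda$ in a small ball around $x_0$. For small $\eta>0$, the part $Y$ of $E\cap\{\varphi>-\eta\}$ in this ball is open, nonempty and compactly contained in the ball.

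We have $\xi\cdot\nu\le\sigma(\nu)$ for all $\nu$, with equality for $\nu=\nabla\varphi/|\nabla\varphi|$. For almost every $\eta$, the divergence theorem therefore gives
$$
\operatorname{Per}_\sigma(E)-\operatorname{Per}_\sigma(E\setminus Y)\ge\int_Y\operatorname{div}\xi>\int_Y(g-c/\lambda).
$$
Thus $\mathcal F_c(E\setminus Y)<\mathcal F_c(E)$, which contradicts minimality.

*Step 2.* For $e\in\mathbb R^d$ let $C'=\{(x,t):x-e\sin t\in E^c\}$. Suppose that $\varphi|_{C'}$ has a local maximum at a positive time, with $p=\nabla\varphi\ne0$. Differentiation along the translation gives $\varphi_t\ge-|e||p|$. With the Lipschitz constant $\ell$ of $g$, inequality (9) gives
$$
G_{-g}(x,p,\nabla^2\varphi)\le|p|\,\mu(\hat p)\,\Phi(\ell|e|-c_1/\lambda).
$$
So there is $e_0>0$, independent of $c\in[c_1,c_0]$, such that the complement of $C'$ is a $(-g)$-superflow for $|e|\le e_0$.

By (NS), the continuous function $\max_{\overline B_{e_0}(x)}w-w(x)$ is positive on $\{c_1/2\le w\le c_0\}$. Let $\eta\in(0,c_1/2]$ be a lower bound for it on this compact set. Then $E^c+\overline B_{e_0}\supset\{w\ge c-\eta\}$. Theorem 3.2 now shows, for every $g$-superflow $\Omega$ and $c\in[c_1,c_0]$,
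$$
\Omega_t\supset E^c\quad\Longrightarrow\quad\Omega_s\supset E^c\ \text{ for all }s\ge t,\quad\text{and}\quad\Omega_{t+\pi/2}\supset\{w\ge c-\eta\}. \tag{10}
$$

*Step 3.* The limit set $\Omega^1$ from the proof of Theorem 4.5 contains $\{\psi>0\}\supset E^{c_0}$ at time zero. Finitely many applications of (10) give $T>0$ with $\Omega^1_T\supset E^{c_1}$. Hence the margin of label 1 satisfies $u^{r_*}=1$ on $E^{c_1}$ for $r_*=\lfloor Th^{-3}\rfloor$ and small $h$.

*Step 4.* Let $\tilde u^0$ equal $1$ on $E^{c_1}$ and $-1$ elsewhere, and let $\tilde u^{r+1}=T_h\tilde u^r$ with $g_h$ from (3). Put $c_2=\min\{c_1+\eta,c_0\}$. By Proposition 4.3 and (10), the limit set of $\tilde u$ contains $E^{c_2}\times[0,\pi/2]$ and $E^{c_1}\times\{\pi/2\}$.

Let $h$ be small and $r_1=\lfloor\frac\pi2h^{-3}\rfloor$. Then $\tilde u^{r_1}\ge\tilde u^0$, and $\tilde u^r=1$ on $E^{c_2}$ for $r\le r_1$. Since $T_h$ preserves order, $\tilde u^{r+r_1}\ge\tilde u^r$ and $u^{r_*+r}\ge\tilde u^r$ for all $r$. Therefore $u^r=1$ on $E^{c_2}$ for all $r\ge r_*$. Finally, $c_2\le2c_1$, and $c_1$ was arbitrarily small. ∎

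For round windows we can verify (NS) directly from the data.

**Corollary 5.2.** *In the setting of this section, assume (A1) and (A2). Let $J$ be radial, and let $\psi$ be smooth with $\nabla\psi\ne0$ on $\Gamma=\{\psi=0\}$. There is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, the functional $\mathcal F$ has the unique minimizer $E^*=\{w>0\}$, up to null sets. Moreover, let $n_h(r)$ be the fraction of pixels that at step $r$ do not carry the label prescribed by $E^*$, namely 1 inside and 2 outside. Then*
$$
\lim_{h\to0}\ \limsup_{r\to\infty}\ n_h(r)=0 .
$$

*Proof.* The norm $\sigma$ is a multiple of the Euclidean norm, and we absorb the factor into $\lambda$. Choose a smooth field $\xi$ with $|\xi|\le1$ and $\xi=-\nabla\psi/|\nabla\psi|$ near $\Gamma$, and let $M>\|\operatorname{div}\xi\|_\infty$.

For $S=\{\psi>s\}$ with $|s|$ small, the divergence theorem gives $\operatorname{Per}(S)\le\operatorname{Per}(F)+M|F\triangle S|$ for all $F$. By submodularity of the perimeter,
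$$
\operatorname{Per}(F\cup S)\le\operatorname{Per}(F)+M|S\setminus F|,\qquad\operatorname{Per}(F\cap S)\le\operatorname{Per}(F)+M|F\setminus S|. \tag{11}
$$
Let $E$ minimize $\mathcal F_c$ with $|c|\le3M\lambda$, and put $S^\pm=\{\psi>c\pm M\lambda\}$. Comparing $E$ with $E\cup S^+$ and $E\cap S^-$ gives $S^+\subset E\subset S^-$ up to null sets. Taking $c=\pm\frac32M\lambda$, we obtain the sign condition in (NS) with $c_0=2M\lambda$.

For arbitrary $F$, compare $E$ with $F'=(F\cup S^+)\cap S^-$. We have $|\psi-c|\le M\lambda$ on $E\triangle F'$. Together with (11) this yields
$$
\operatorname{Per}(E)\le\operatorname{Per}(F')+M|E\triangle F'|\le\operatorname{Per}(F)+M|E\triangle F|. \tag{12}
$$
We use the following regularity result [1, Theorem 4.2]. If subsets of $\mathbb T$ satisfy (12) with a fixed $M$ and converge in $L^1$ to a $C^2$ set, then their boundaries are eventually normal graphs over its boundary, with $C^1$ norms tending to zero.

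As $\lambda\to0$, our minimizers converge to $\{\psi>0\}$, uniformly in $|c|\le3M\lambda$. So for small $\lambda$ they are all bounded by normal graphs of functions $\zeta$ on $\Gamma$ with arbitrarily small $C^1$ norm. On such sets,
$$
\mathcal F_c=\text{const}+\int_\Gamma\big(\lambda\,\alpha_1(y,\zeta,\nabla\zeta)+\alpha_2(y,\zeta,c)\big)\,d\mathcal H^{d-1}(y),
$$
where $\alpha_1$ is the area element and $\alpha_2$ is the volume term. Both are smooth. The Hessian of $\alpha_1$ with respect to $\nabla\zeta$ at $(y,0,0)$ is the identity, and $\partial_\zeta^2\alpha_2(y,0,0)=|\nabla\psi(y)|>0$.

The mixed derivatives of the integrand are $O(\lambda)$. Hence, for small $\lambda$, the integrand is strictly convex in $(\zeta,\nabla\zeta)$ on a fixed neighborhood of zero. Thus $\mathcal F_c$ has a unique minimizer, given by a graph $\zeta_c$, and $\{w=c\}$ is null for $|c|\le3M\lambda$.

It follows that $c\mapsto\zeta_c$ is continuous in $L^1$. By the $C^1$ bound it is continuous in the supremum norm. A point $x$ with $w(x)=c$ and $|c|\le c_0$ lies between the graphs of $\zeta_{c'}$ and $\zeta_{c''}$ whenever $c'<c<c''$ are close to $c$. So it lies on the graph of $\zeta_c$, and each of its neighborhoods meets both $\{w>c\}$ and $\{w<c\}$. This proves (NS).

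Theorem 5.1 now gives $\limsup_h\limsup_rn_h(r)\le|\{|w|\le c\}|$ for every $c>0$. The right-hand side tends to $|\{w=0\}|=0$ as $c\to0$. ∎

## 6 Conclusions

Under (A1)–(A3) and without initial triple points, the multiplicative filter of [8] is a convergent scheme for motion by squared mean curvature, in the level set sense. The bound $\varepsilon$ only controls a presmoothing of the data. With the data factor and two labels, it sets the weight of the perimeter in a minimal partition problem. Under the assumptions of Corollary 5.2, the filter solves this problem globally in the limit.

The following questions are not settled here.

i) At triple junctions, Theorem 4.5 gives inner bounds and, for $\beta=0$, the law on smooth parts of the interfaces. It gives no angle condition.

ii) Assumption (A2) requires the number of pixels per window to grow. We do not claim that it is optimal. Our results do not cover windows with a fixed number of pixels, nor convergence at every pixel of a fixed grid.

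iii) We have not treated data-dependent nonlocal weights.
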